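# EXPECTED IMPROVEMENT GIVES THE EXACT COST OF INFERIOR ALTERNATIVES IN FIXED-BUDGET SELECTION NEAR A TWO-WAY TIE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a budget of $n$, expected improvement (EI) gives a suboptimal normal alternative about $\log n/\log(1+\Delta^2/\sigma^2)$ samples, where $\Delta$ is its optimality gap and $\sigma^2$ its unknown variance. The ratios of these counts are known to approximate a rate-optimal allocation. We show that the counts themselves solve a fixed-budget problem exactly, as $n\to\infty$. Suppose the two best means differ by order $n^{-1/2}$ and the others stay away from them. Among policies whose probability of false selection is at most $n^{-1+o(1)}$ at every fixed instance with a unique best, the least number of samples lost relative to a two-alternative oracle is asymptotic to the sum of EI's counts for the other alternatives. An explicit policy attains this loss. Every policy that attains it uses EI's counts when the top two finish close.

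## 1 INTRODUCTION

Fixed-budget ranking and selection (R&S) divides $n$ simulation samples among $k$ alternatives and then chooses one, with the aim of a small probability of false selection (PFS). Two families of methods are prominent. The optimal computing budget allocation (OCBA) approach looks for proportions that make the PFS decay at the best exponential rate (Chen et al. 2000; Glynn and Juneja 2004). Expected improvement (EI) samples whichever alternative promises the largest gain over the current best estimate.

Ryzhov (2016) found that EI spends only $O(\log n)$ samples on suboptimal alternatives, and identified the ratios in which it does so. Du et al. (2025a) derived the allocation that optimizes the decay of the Bayesian PFS under unknown variances. They showed that EI's ratios approximate it when the best alternative receives nearly everything. Du et al. (2025b) extended the analysis to multi-parameter exponential families.

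This agreement is approximate, and it concerns ratios only. It does not explain why the counts should be logarithmic. In fact, for known variances, Russo (2020) observed that EI's posterior error exponent is zero, and that its ratios are shared by bandit algorithms designed for cumulative regret. We therefore ask: **are EI's counts, including their scale, exactly right for some fixed-budget selection problem?**

They are, for the frequentist PFS with a known budget. Suppose two alternatives are nearly tied for best. The rest have no effect on the limiting PFS, but ruling them out uses samples that the two leaders could have had. We measure this loss by a deficiency in the sense of Hodges and Lehmann (1970). Among policies whose PFS is at most $n^{-1+o(1)}$ at each fixed instance with a unique best, the optimal deficiency is

$$(1+o(1))\sum_{a\ge3}\frac{\log n}{\log(1+\Delta_a^2/\sigma_a^2)},$$

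where the sum runs over the alternatives other than the two leaders. Its terms are EI's counts. With known variances they become $(\sigma_a^2/\Delta_a^2)\log n$, which are again EI's counts.

The closest earlier results are of first order. Neyman allocation is locally optimal for two alternatives (Adusumilli 2022; Armstrong 2022), and the variances can be estimated without a first-order loss (Kato 2023). Screening followed by a comparison of the survivors is used by Komiyama et al. (2024) and Kato (2025) for Bayes and minimax simple regret. A loss of order $\log n$ samples is invisible at that order. Shi et al. (2024) obtain higher-order expansions, but for static allocations at fixed gaps. Unknown variances are studied at fixed confidence by Jourdan et al. (2023), and through fixed-budget exponents by Li and Wan (2026). Komiyama (2022) showed that a Bayes optimal policy can neglect the best alternative while two others look tied, and the same kind of instance drives our lower bound. To our knowledge, the second-order cost has not been determined before.

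The result does not follow from the argument of Lai and Robbins (1985) alone. That argument forces *twice* EI's counts on most sample paths. However, samples are worth almost nothing once the comparison of the leaders is settled, so a policy can postpone half of its checking and usually get it for free. It pays only on a set of paths of probability about $n^{-1/2}$. The lower bound must therefore be localized to this rare event, and the upper bound needs the PFS to precision $o(\log n/n)$.

Section 2 formulates the problem. Section 3 proves the lower bound and describes the allocation of any policy that attains it. Section 4 constructs such a policy and compares known and unknown variances. Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge3$ alternatives, with $k$ fixed. Samples are independent, and those of alternative $a$ are $N(\mu_a,\sigma_a^2)$ with both parameters unknown. Write $\theta=(\mu_a,\sigma_a)_{a\le k}$ for the instance. A *policy* specifies, for each $n$, a possibly randomized rule that takes at most $n$ samples sequentially and selects an alternative $\hat a$. Let $N_a$ be the number of samples of $a$, and let

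$$PFS_n(\theta)=\mathbb P_\theta\big(\mu_{\hat a}<\max_a\mu_a\big).$$

For the analysis only, we number the alternatives so that $\mu_1\ge\dots\ge\mu_k$. Put $\Delta_a=\mu_1-\mu_a$ and, when $\Delta_a>0$,

$$c_a=\frac1{\log(1+\Delta_a^2/\sigma_a^2)}.$$

Throughout, $\ell=\log n$, and $\phi$ and $\bar\Phi$ are the standard normal density and upper tail.

### 2.1 Sample Counts of EI

Suppose an alternative has $s\ge3$ samples, with mean $\bar Y$ and maximum likelihood standard deviation $\hat\sigma$. Take the limiting Normal-Gamma prior, whose density is the reciprocal of the precision. The posterior of the mean is then the law of $\bar Y+\hat\sigma T$, where $T$ has density $\beta_s(1+t^2)^{-s/2}$ and $\beta_s\sim\sqrt{s/2\pi}$. The expected improvement over a benchmark $b$ is $\mathscr E_s(b)=\mathbb E_T(\bar Y+\hat\sigma T-b)^+$.

**Lemma 1** Let $u=(b-\bar Y)/\hat\sigma$.

1. As $s\to\infty$, $s^{-1}\log\mathscr E_s(b)\to-\frac12\log(1+u^2)$, uniformly for $(u,\hat\sigma)$ in compact subsets of $(0,\infty)^2$. Also, $\mathscr E_s(\bar Y)\sim\hat\sigma/\sqrt{2\pi s}$.
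2. If $s$ and $b$ are fixed and the true mean is at least $b+\rho$ with $\rho>0$, then $\mathbb P(\mathscr E_s(b)\le\tau)\le\tau/\rho$ for all $\tau>0$.

*Proof.* For $u\ge0$ and any $\rho>0$,

$$\frac{\rho^2}2\big(1+(u+\rho)^2\big)^{-s/2}\le\frac{\mathscr E_s(b)}{\hat\sigma\beta_s}=\int_u^\infty(t-u)(1+t^2)^{-s/2}dt\le\frac{(1+u^2)^{1-s/2}}{s-2},$$

with equality on the right when $u=0$. This gives part 1.

For part 2, let $U$ be the posterior probability of exceeding the true mean $\mu$. The sampling distribution of $(\mu-\bar Y)/\hat\sigma$ is that of $T$, so $U$ is uniform on $(0,1)$. Finally, $\mathscr E_s(b)\ge\rho U$. ∎

A proper Normal-Gamma prior shifts $s$ by a constant and changes $\bar Y$ and $\hat\sigma$ by $o(1)$, so part 1 still applies. At a fixed instance with a unique best, Ryzhov (2016) showed that EI almost surely samples every alternative infinitely often and has $N_1=n-O(\log n)$. At stage $t$, the score of alternative 1 is therefore $t^{-1/2+o(1)}$, and that of $a\ne1$ is $\exp\{-(1+o(1))N_a/(2c_a)\}$. Comparing these scores at the last stage at which $a$ is sampled, and at the last stage at which 1 is sampled, gives

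$$N_a/\log n\to c_a\quad\text{almost surely},\qquad a\ne1. \tag{1}$$

The ratios $c_a/c_{a'}$ are those in equations (7) and (24) of Du et al. (2025a). With known variances, the same argument gives (1) with $c_a^0=\sigma_a^2/\Delta_a^2$ in place of $c_a$.

### 2.2 Deficiency Near a Tie

Let $\Theta$ be the set of instances with $\Delta_3>0$. For $\theta\in\Theta$, define

$$z_n(\theta)=\frac{\sqrt n\,\Delta_2}{\sigma_1+\sigma_2},\qquad C(\theta)=\sum_{a\ge3}c_a .$$

Consider an oracle that knows the top pair and their variances, splits the whole budget between them in the Neyman ratio $\sigma_1:\sigma_2$, and compares sample means. Ignoring rounding, its error probability is $\bar\Phi(z_n)$.

A *tie* is an instance $\theta\in\Theta$ with $\mu_1=\mu_2$. We call this common mean $\mu$. For fixed $z>0$, let $\theta_n^\pm$ be obtained from the tie by setting

$$\mu_1=\mu\pm z\sigma_1/\sqrt n,\qquad\mu_2=\mu\mp z\sigma_2/\sqrt n .$$

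This is the least favorable pair used by Adusumilli (2022), and both instances have $z_n=z$. Taking $D=o(n)$ samples away from the oracle raises its error by $(1+o(1))z\phi(z)D/(2n)$. We accordingly define the *deficiency* of a policy as

$$D_n(\theta,z)=\frac{2n}{z\phi(z)}\left[\frac{PFS_n(\theta_n^+)+PFS_n(\theta_n^-)}2-\bar\Phi(z)\right].$$

As in Lai and Robbins (1985), policies that simply bet on one instance must be excluded. For $\gamma\ge1$, call a policy *$\gamma$-reliable* if $PFS_n(\theta')\le n^{-\gamma+o(1)}$ at every fixed $\theta'$ with a unique best alternative. The other means of $\theta'$ may be tied.

The value $\gamma=1$ is the natural one. Near a tie, one sample is worth order $1/n$ in PFS, so it is reasonable to ask that

$$\sup_{\theta\in\mathscr K}\big[PFS_n(\theta)-\bar\Phi(z_n(\theta))\big]\le n^{-1+o(1)}\quad\text{for every compact }\mathscr K\subset\Theta. \tag{2}$$

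Any policy satisfying (2) is 1-reliable. Our lower bound assumes only reliability, and the policy of Section 4 satisfies (2).

## 3 LOWER BOUND ON THE DEFICIENCY

Fix a tie $\theta$, a number $z>0$, and a $\gamma$-reliable policy. Write $\mathbb P_0$ and $\mathbb P_\pm$ for probabilities under $\theta$ and $\theta_n^\pm$.

We generate the samples as follows. Each $a\ge3$ has its own independent stream. For the top pair, let $\xi_1,\dots,\xi_n$ be independent with unit variance, and with mean $0$ under $\mathbb P_0$ and $\pm z/\sqrt n$ under $\mathbb P_\pm$. The $j$th sample requested from the pair is $\mu+\sigma_1\xi_j$ if it comes from alternative 1, and $\mu-\sigma_2\xi_j$ if it comes from alternative 2. The observed history then has the correct law under all three instances.

Let $S_t=\xi_1+\dots+\xi_t$ and $M=N_1+N_2$. The policy sees the first $M$ steps of this walk, and $S_n$ is the evidence that the full budget would have provided. Set $d=1$ if $\hat a=1$, $d=-1$ if $\hat a=2$, and $d=0$ otherwise. Write $x^-=\max(-x,0)$.

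**Lemma 2** We have
$$D_n\ge2\sqrt{2\pi n}\;\mathbb E_0(dS_n)^-+\frac{\sqrt{2\pi}\,n}{z}\,\mathbb P_0(d=0).$$

*Proof.* The likelihood ratios with respect to $\mathbb P_0$ are $L_\pm=\exp(\pm zS_n/\sqrt n-z^2/2)$. The average of the two PFS values is $\frac12\mathbb E_0[L_+\mathbb I(d\ne1)+L_-\mathbb I(d\ne-1)]$, while $\bar\Phi(z)=\frac12\mathbb E_0\min(L_+,L_-)$. Their difference is

$$\tfrac12\mathbb E_0\big[|L_+-L_-|;\,dS_n<0\big]+\tfrac12\mathbb E_0\big[\max(L_+,L_-);\,d=0\big].$$

Now use $\frac12|L_+-L_-|\ge e^{-z^2/2}z|S_n|/\sqrt n$ and $\max(L_+,L_-)\ge e^{-z^2/2}$. ∎

The next lemma is the Lai–Robbins change of measure, with the alternative distribution of Burnetas and Katehakis (1996). We keep track of the exceptional event, because it will matter that this event is independent of the walk.

**Lemma 3** Let $a\ge3$, $x>0$, $\varepsilon\in(0,1)$, and $w_a=\lfloor2(1-\varepsilon)xc_a\ell\rfloor$. There is an event $G_a$, determined by the stream of $a$, such that $\mathbb P_0(G_a)\to1$ and

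$$\mathbb P_0(G_a,\ N_a<w_a,\ \hat a\ne a)\le n^{(1-\varepsilon^2)x-\gamma+o(1)}.$$

*Proof.* Obtain $\theta'$ from $\theta$ by giving alternative $a$ the distribution $N(\mu+\rho,\ \sigma_a^2+(\Delta_a+\rho)^2)$, where $\rho>0$. Then $a$ is the unique best under $\theta'$. The Kullback–Leibler divergence from the old distribution to the new one is $\frac12\log(1+(\Delta_a+\rho)^2/\sigma_a^2)$. Fix $\rho$ so small that this is less than $(1+\varepsilon)/(2c_a)$.

Let $\Lambda_s$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $s$ samples of $a$, and set

$$G_a=\Big\{\max_{s\le w_a}\Lambda_s\le(1+\varepsilon)w_a/(2c_a)\Big\}.$$

The strong law gives $\mathbb P_0(G_a)\to1$. The likelihood ratio of the whole history is $e^{\Lambda_{N_a}}$, which is at most $n^{(1-\varepsilon^2)x}$ on $G_a\cap\{N_a<w_a\}$. The probability in the statement is therefore at most $n^{(1-\varepsilon^2)x}PFS_n(\theta')$. ∎

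We apply Lemma 3 with $x=\gamma-\frac12$, which makes undersampling polynomially rarer than $n^{-1/2}$. Fix $\varepsilon\in(0,1)$ and $\delta>0$, and define

$$w=\sum_{a\ge3}w_a,\qquad G=\bigcap_{a\ge3}G_a,\qquad t_0=n-w,\qquad t_1=t_0-\lceil\delta\ell\rceil,$$

$$H=\{M\le t_1,\ d\ne0\},\qquad B=\{d=0\}\cup\big(G\cap\{N_a<w_a\text{ for some }a\ge3\}\big).$$

For a standard normal $Z$, let $\psi(y,v)=\mathbb E(\sqrt vZ-y)^+$. Note that $\mathbb E|y+\sqrt vZ|-|y|=2\psi(|y|,v)$.

**Lemma 4** Along any sequence of budgets on which $D_n=O(\ell)$, we have $\mathbb P_0(B)=O(n^{-1/2-\rho})$ for some $\rho>0$, and

$$D_n\ge w\,\mathbb P_0(G)+2\sqrt{2\pi n}\;\mathbb E_0\big[\psi(|S_{t_1}|,t_0-t_1);\,G\cap H\big]-o(1). \tag{3}$$

*Proof.* Lemma 2 gives $\mathbb P_0(d=0)=O(\ell/n)$. By Lemma 3, the rest of $B$ has probability at most $n^{-1/2-\varepsilon^2(\gamma-1/2)+o(1)}$. This proves the first claim.

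Let $\mathscr G_t$ be generated by the policy's randomization, the complete streams of all $a\ge3$, and $\xi_1,\dots,\xi_t$. From this information one can run the policy until it either finishes or requests sample $t+1$ from the pair. Hence $\{M\le t\}$ and $d\,\mathbb I(M\le t)$ are $\mathscr G_t$-measurable.

Define $d'=d$ on $\{M\le t_0,\ d\ne0\}$, and $d'=\operatorname{sign}S_{t_0}$ elsewhere. Then $d'=\pm1$ almost surely, $d'$ is $\mathscr G_{t_0}$-measurable, and $d'\mathbb I(H)$ is $\mathscr G_{t_1}$-measurable. Since $G\in\mathscr G_0$ and $S$ is a martingale,

$$\begin{aligned}\mathbb E_0[d'S_n;G]&=\mathbb E_0[d'S_{t_1};G\cap H]+\mathbb E_0[d'S_{t_0};G\setminus H]\\&\le\mathbb E_0[|S_{t_1}|;G\cap H]+\mathbb E_0[|S_{t_0}|;G\setminus H]\\&=\mathbb E_0[|S_{t_0}|;G]-2\,\mathbb E_0[\psi(|S_{t_1}|,t_0-t_1);G\cap H].\end{aligned}$$

We have $(d'S_n)^-=\frac12(|S_n|-d'S_n)$, and $G$ is independent of the walk. Also,

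$$\mathbb E_0|S_n|-\mathbb E_0|S_{t_0}|=\sqrt{2/\pi}\,(\sqrt n-\sqrt{n-w})\ge w/\sqrt{2\pi n}.$$

It follows that

$$\mathbb E_0[(d'S_n)^-;G]\ge\frac{w\,\mathbb P_0(G)}{2\sqrt{2\pi n}}+\mathbb E_0[\psi(|S_{t_1}|,t_0-t_1);G\cap H]. \tag{4}$$

On $G\setminus B$ we have $M\le t_0$ and $d\ne0$, so $d'=d$. Wherever $d'\ne d$, we have $d'=\operatorname{sign}S_{t_0}$ and hence $(d'S_n)^-\le|S_n-S_{t_0}|$. Thus

$$\mathbb E_0(dS_n)^-\ge\mathbb E_0[(d'S_n)^-;G]-\mathbb E_0[|S_n-S_{t_0}|;B].$$

By Hölder's inequality, the last term is $O(\sqrt w\,\mathbb P_0(B)^{1-1/q})$ for each fixed $q>1$. This is $o(n^{-1/2})$ when $q$ is large. Combining with (4) and Lemma 2 gives (3). ∎

**Theorem 1** For every $\gamma$-reliable policy, every tie $\theta$, and every $z>0$,

$$\liminf_{n\to\infty}\frac{D_n(\theta,z)}{\log n}\ge(2\gamma-1)\,C(\theta).$$

*Proof.* If the lower limit is finite, apply Lemma 4 along a sequence that attains it. Drop the nonnegative middle term of (3), note that $w/\ell\to(1-\varepsilon)(2\gamma-1)C(\theta)$, and let $\varepsilon\to0$. ∎

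In particular, a policy whose PFS decays exponentially at every fixed instance with a unique best has $D_n/\log n\to\infty$ at every tie.

The term dropped in this proof determines the allocation. Define a *close finish* as the event

$$F_n=\{|S_n|\le\sqrt{\log n}\},$$

on which even the full budget leaves the evidence between the leaders almost balanced. It has probability $\mathbb P_0(F_n)\sim2\sqrt{\ell/(2\pi n)}$.

**Theorem 2** Suppose a $\gamma$-reliable policy has $D_n(\theta,z)/\log n\to(2\gamma-1)C(\theta)$ for a tie $\theta$ and some $z>0$. Then, for every $a\ge3$ and under each of $\mathbb P_0$, $\mathbb P_+$ and $\mathbb P_-$:

1. Conditionally on $F_n$, $N_a/\log n\to(2\gamma-1)c_a$ in probability.
2. Unconditionally, $N_a\ge(1-\varepsilon)\,2\gamma c_a\log n$ with probability tending to one, for every $\varepsilon>0$.

*Proof.* On $F_n$ we have $L_\pm=e^{-z^2/2}(1+o(1))$ uniformly, and $\mathbb E_0L_\pm^2=e^{z^2}$. It therefore suffices to work under $\mathbb P_0$. Part 2 follows from Lemma 3 with $x=\gamma$, together with $\mathbb P_0(d=0)\to0$.

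For part 1, put $C'=(2\gamma-1)C(\theta)$. We have $\mathbb P_0(G^c\mid F_n)=\mathbb P_0(G^c)\to0$ by independence, and $\mathbb P_0(B\mid F_n)\to0$ by Lemma 4. Hence, with conditional probability tending to one, $N_a\ge w_a$ for all $a\ge3$. As $\varepsilon$ is arbitrary, it remains to bound $\sum_{a\ge3}N_a$ from above by $(C'+o(1))\ell$.

Fix $A>0$. On $\{|S_{t_1}|\le A\sqrt\ell\}$ we have $\psi(|S_{t_1}|,t_0-t_1)\ge\sqrt\ell\,\psi(A,\delta)$. Since $D_n-w\mathbb P_0(G)=(\varepsilon C'+o(1))\ell$, inequality (3) gives

$$\limsup_{n\to\infty}\frac{\mathbb P_0(G\cap H,\ |S_{t_1}|\le A\sqrt\ell)}{\mathbb P_0(F_n)}\le\frac{\varepsilon C'}{4\psi(A,\delta)} .$$

Given $S_n$, the variable $S_{t_1}$ is normal with mean $t_1S_n/n$ and variance at most $n-t_1$. So $\mathbb E_0[S_{t_1}^2\mid F_n]\le(1+C'+\delta+o(1))\ell$. For large $n$, the event $\sum_{a\ge3}N_a\ge(C'+2\delta)\ell$ forces $M\le t_1$. Chebyshev's inequality now yields

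$$\limsup_{n\to\infty}\mathbb P_0\Big(\sum_{a\ge3}N_a\ge(C'+2\delta)\ell\ \Big|\ F_n\Big)\le\frac{\varepsilon C'}{4\psi(A,\delta)}+\frac{1+C'+\delta}{A^2}.$$

Let $\varepsilon\to0$ and then $A\to\infty$. Since $\delta>0$ is arbitrary, the proof is complete. ∎

For $\gamma=1$, part 1 reproduces EI's counts (1). Part 2 gives $2c_a\log n$, which is the lower bound of Burnetas and Katehakis (1996) for cumulative regret. An optimal selection policy usually takes at least the larger number of samples, but its PFS reflects only the smaller one.

## 4 A POLICY THAT ATTAINS THE BOUND

The policy screens alternatives by EI, compares the two survivors, and rechecks the screening if that comparison ends early. The comparison step adapts the variance-based allocation of Robbins et al. (1967) and the three-stage sampling of Hall (1981).

Fix $\gamma\ge1$, take $n$ large, and set

$$m_0=\lceil\sqrt\ell\rceil,\qquad m=\lceil\ell^2\rceil,\qquad r=km,\qquad\tau=n^{1/2-\gamma}\ell^{-5}.$$

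For $\gamma=1$, the threshold $\tau$ equals the score of EI's incumbent at stage $n$, up to a logarithmic factor. Each alternative has three independent supplies of samples, called *pilot*, *main* and *audit*. Its first $m$ main samples form its *first block*.

**Step 1 (pilot).** Take $m_0$ pilot samples of every alternative. The two with the largest pilot means are the *candidates*.

**Step 2 (screening).** Take the first blocks of the candidates, and let $b$ be the larger block mean. Raise an *alarm* if the two block means differ by more than $\ell^{-1/4}$. Otherwise, take main samples of each other alternative one at a time, and *dismiss* it at the first $s\in\{3,\dots,m\}$ with $\mathscr E_s(b)\le\tau$. Raise an alarm if some alternative is not dismissed.

Without an alarm, the candidates become the *finalists*. After an alarm, complete all first blocks, and let the finalists be the two with the largest block means. Let $W\le k(m_0+m)$ be the number of samples taken so far, excluding the finalists' first blocks.

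**Step 3 (comparison).** Let $\tilde p_i$ be the proportions, summing to one over the two finalists, that are proportional to their first-block standard deviations. Take a *second block* of $\lfloor\tilde p_in/2\rfloor+2$ main samples of finalist $i$. Compute $\hat p_i$ in the same way from the second blocks alone, and set the target $n_i=\lfloor\hat p_i(n-W)\rfloor$. Sample finalist $i$ until it has $n_i-r$ main samples. If it already has more, stop and select arbitrarily.

**Step 4 (finish or audit).** Call the comparison *close* if the finalists' main-sample means differ by at most $\ell^2/n$. If it is close, take $r$ more main samples of each finalist and select the one with the larger mean. Otherwise, take $m$ audit samples of every alternative. Select the alternative with the largest audit mean if it is not a finalist, and the leading finalist if it is.

The policy uses at most $n$ samples. We call the finalist with the larger mean over its first $n_i$ main samples the *winner*, whether or not the last $r$ of these are taken.

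Fix a compact set $\mathscr K\subset\Theta$. All asymptotic statements below are uniform on $\mathscr K$, and $\kappa>0$ denotes a constant that may change from line to line. Let $\eta=\min_{\mathscr K}\Delta_3>0$. For a pair $\{i,j\}$, write $p_i=\sigma_i/(\sigma_i+\sigma_j)$, and let $p_0>0$ be a lower bound on all such proportions. Let $\bar Y_{a,s}$ be the mean of the first $s$ main samples of $a$. Let $\Omega$ be the event that the following hold.

- **(R1)** Every first-block mean and audit mean is within $\ell^{-1/4}/4$ of the true mean. Every first-block standard deviation is within $\ell^{-1/4}$ of the true one.
- **(R2)** For every pair, the proportions that it would produce in Step 3 satisfy $|\hat p_i-p_i|\le n^{-1/3}$.
- **(R3)** For every $a$ and $p_0n/2\le s\le n$, we have $|\bar Y_{a,s}-\mu_a|\le n^{-1/3}/4$ and $|\bar Y_{a,s}-\bar Y_{a,s-r}|\le\ell^2/(2n)$.

Normal and chi-squared tail bounds show that (R1) fails with probability $O(e^{-\kappa\ell^{3/2}})$. Given the first blocks, and when they satisfy (R1), the second blocks have sizes of order $n$, so (R2) fails with probability $O(e^{-\kappa n^{1/3}})$. Since $\bar Y_{a,s}-\bar Y_{a,s-r}$ has variance $O(\ell^2/n^2)$, (R3) fails with probability $O(ne^{-\kappa\ell^2})$. Thus $\mathbb P(\Omega^c)$ is smaller than every power of $1/n$.

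On $\Omega$, for large $n$, finalist $i$ has $(p_i/2+o(1))n$ main samples after its second block, and its target is $(p_i+o(1))n$. So Step 3 does not stop early. By (R3), the leader of a comparison that is not close is the winner.

**Lemma 5** With probability $1-o(n^{-\gamma})$, the following holds. If $\Delta_2\ge n^{-1/3}$, alternative 1 is selected. If $\Delta_2<n^{-1/3}$, the finalists are 1 and 2 and the winner is selected.

*Proof.* We work on $\Omega$ with $n$ large.

*Suppose that 1 is a finalist.* If $\Delta_2\le\eta/2$, the other finalist is 2. Indeed, any $j\ge3$ has a block mean below that of 2 and more than $\ell^{-1/4}$ below that of 1, so it cannot be the other finalist with or without an alarm. Consequently, every non-finalist has a gap above $\eta/2$. Its audit mean is then below that of alternative 1, so the winner is selected. If $\Delta_2\ge n^{-1/3}$, the winner is 1 by (R3). The conclusion holds in this case.

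*Suppose that 1 is not a finalist.* Its block mean exceeds those of all $j\ge3$, so there was no alarm. The candidates' block means are thus within $\ell^{-1/4}$ of each other, and at least one candidate has index 3 or more. Hence $b\le\mu_1-3\eta/4$, and alternative 1 was dismissed.

Condition on the pilots and the candidates' first blocks. By Lemma 1 and a union bound over $s$, a non-candidate with mean at least $b+\eta/4$ is dismissed with probability at most

$$4m\tau/\eta=O(n^{1/2-\gamma}\ell^{-3}). \tag{5}$$

These dismissals are conditionally independent.

If $\Delta_2\le\eta/2$, alternative 2 was not a candidate either, since its block mean exceeds $b$. Both 1 and 2 were then dismissed. By (5), this has probability $O(n^{1-2\gamma}\ell^{-6})$, which is $o(n^{-\gamma})$ because $\gamma\ge1$.

If $\Delta_2>\eta/2$, alternative 1 has the largest audit mean, so it is selected unless the comparison is close. Condition on Steps 1 and 2 and on the standard deviations of the second blocks. A normal sample mean is independent of the sample standard deviation. Hence the difference examined in Step 4 is conditionally normal, with variance

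$$\sum_i\sigma_i^2\frac{n_i-r-m}{(n_i-r)^2}\ge\frac\kappa n.$$

The comparison is therefore close with conditional probability $O(\ell^2/\sqrt n)$. Multiplying by (5) gives $O(n^{-\gamma}/\ell)$. ∎

The last calculation explains the factor of two in Theorem 2. Half of the required protection against a wrong dismissal comes from the rarity of close comparisons.

**Lemma 6** If $\Delta_2<n^{-1/3}$, then $\mathbb EW\le(2\gamma-1)C(\theta)\ell+o(\ell)$.

*Proof.* Fix $\varepsilon>0$, and let $s_a=\lceil(1+\varepsilon)(2\gamma-1)c_a\ell\rceil$ for $a\ge3$. These numbers are below $m$ for large $n$. The candidates are 1 and 2 except with probability $O(e^{-\kappa\sqrt\ell})$. On (R1), their block means then differ by less than $\ell^{-1/4}$, and $b=\mu_1+o(1)$.

For any fixed $\rho>0$, the mean and standard deviation of the first $s_a$ main samples of $a$ are within $\rho$ of the true values, except with probability $O(e^{-\kappa\ell})$. When $\rho$ is small, Lemma 1 then gives

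$$\log\mathscr E_{s_a}(b)\le-(1+\varepsilon/2)(\gamma-\tfrac12)\ell\le\log\tau .$$

On these events there is no alarm, and $W\le km_0+\sum_{a\ge3}s_a$. The exceptional events contribute $O(\ell^2e^{-\kappa\sqrt\ell})=o(1)$ to $\mathbb EW$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

The next lemma converts $W$ into error probability. Some care is needed, because $W$ depends on samples that are reused in the comparison.

**Lemma 7** If $\Delta_2<n^{-1/3}$, the probability that the finalists are 1 and 2 and the winner is 2 is at most

$$\bar\Phi(z_n)+\frac{z_n\phi(z_n)+o(1)}{2n}\,\mathbb EW+O(1/n).$$

*Proof.* Define $\hat p_1,\hat p_2$ from the main supplies of 1 and 2, whether or not they are the finalists. Let $\mathscr H$ be generated by the pilots, all first blocks, and the second-block standard deviations of 1 and 2. Both $W$ and the set of finalists are $\mathscr H$-measurable.

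Let $\Omega_1$ be the event that the first-block standard deviations of 1 and 2 satisfy (R1) and that $\hat p_1$ satisfies (R2). Let $\Omega_2\subset\Omega_1$ also require their first-block means to satisfy (R1). Both events are in $\mathscr H$ and contain $\Omega$.

For $0\le x\le k(m_0+m)$, put $n_i(x)=\lfloor\hat p_i(n-x)\rfloor$. Let $R_i=m(\bar Y_{i,m}-\mu_i)$. On $\Omega_2$, the independence of sample means and standard deviations gives

$$\mathbb P\big(\bar Y_{2,n_2(x)}>\bar Y_{1,n_1(x)}\mid\mathscr H\big)=\bar\Phi(X(x)),$$

where

$$X(x)=\frac{\Delta_2+R_1/n_1(x)-R_2/n_2(x)}{\sqrt{v(x)}},\qquad v(x)=\sum_{i=1}^2\sigma_i^2\,\frac{n_i(x)-m}{n_i(x)^2}.$$

We first compare $X(x)$ with $X(0)$. On $\Omega_2$ we have $|R_i|\le m$ and $n_i(x)=n_i(0)(1-x/n+O(1/n))$. Therefore $v(x)=v(0)(1+x/n+O(1/n))$, and the numerator of $X(x)$ differs from that of $X(0)$ by $O(\ell^4/n^2)$. Also, $v(0)\sim(\sigma_1+\sigma_2)^2/n$. Hence

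$$X(0)=z_n(1+o(1))+o(1),\qquad X(x)=X(0)\Big(1-\frac x{2n}+O(1/n)\Big)+o(1/n).$$

If $y=z_n(1+o(1))+o(1)$, then $\phi(y)X(0)=z_n\phi(z_n)+o(1)$ uniformly in $z_n\ge0$, by the Gaussian decay of $\phi$. The mean value theorem thus gives

$$\bar\Phi(X(x))=\bar\Phi(X(0))+\frac{z_n\phi(z_n)+o(1)}{2n}\,x+O(1/n), \tag{6}$$

uniformly in $x$. We may therefore substitute $x=W$.

It remains to bound $\mathbb E[\bar\Phi(X(0));\Omega_2]$. This is at most $\mathbb P(\bar Y_{2,n_2(0)}>\bar Y_{1,n_1(0)},\ \Omega_1)$. The sizes $n_i(0)$ and the event $\Omega_1$ depend only on the block standard deviations. Conditionally on these alone, and on $\Omega_1$, the difference $\bar Y_{1,n_1(0)}-\bar Y_{2,n_2(0)}$ is normal with mean $\Delta_2$ and variance

$$\sum_{i=1}^2\frac{\sigma_i^2}{n_i(0)}=\frac{(\sigma_1+\sigma_2)^2}n(1+V),\qquad0\le V=\frac{(\hat p_1-p_1)^2}{\hat p_1\hat p_2}+O(1/n).$$

Both second blocks have sizes of order $n$ on $\Omega_1$, so $\mathbb E[V;\Omega_1]=O(1/n)$. Differentiating in $V$ shows that $\bar\Phi(z_n/\sqrt{1+V})\le\bar\Phi(z_n)+V$. It follows that

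$$\mathbb E[\bar\Phi(X(0));\Omega_2]\le\bar\Phi(z_n)+O(1/n).$$

Taking expectations in (6) and adding $\mathbb P(\Omega_2^c)$ completes the proof. ∎

**Theorem 3** For every $\gamma\ge1$, the policy above is $\gamma$-reliable. Uniformly on compact subsets of $\Theta$, it satisfies

$$PFS_n(\theta)\le\bar\Phi(z_n)+\frac{\log n}{2n}\Big[(2\gamma-1)\,z_n\phi(z_n)\,C(\theta)+o(1)\Big]. \tag{7}$$

At every tie $\theta$ and for every $z>0$, it has $D_n(\theta,z)/\log n\to(2\gamma-1)C(\theta)$.

*Proof.* If $\Delta_2\ge n^{-1/3}$, Lemma 5 gives $PFS_n(\theta)=o(n^{-\gamma})$. This proves reliability, and it proves (7) in that range. If $\Delta_2<n^{-1/3}$, then (7) follows from Lemmas 5, 6 and 7.

The instances $\theta_n^\pm$ eventually lie in a compact neighborhood of the tie in $\Theta$. They have $z_n=z$ and $C(\theta_n^\pm)\to C(\theta)$. So (7) gives $\limsup D_n/\log n\le(2\gamma-1)C(\theta)$, and Theorem 1 gives the reverse inequality. ∎

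With $\gamma=1$, Theorems 1 and 3 answer our question. A single policy, which knows neither the variances nor which pair is tied, attains the optimal deficiency at every tie. That deficiency is the sum of EI's counts.

The same proofs give the value of knowing the variances.

**Corollary 1** Suppose the variances are known, and reliability is required only at instances with those variances. Then Theorems 1–3 hold with $c_a^0=\sigma_a^2/\Delta_a^2$ in place of $c_a$, where Step 2 now uses the normal posterior. For $\gamma=1$, not knowing the variances raises the optimal value of $\lim D_n/\log n$ at a tie by

$$\sum_{a\ge3}(c_a-c_a^0)\in\Big(0,\ \frac{k-2}2\Big).$$

The upper endpoint is approached as all $\Delta_a/\sigma_a\to0$, $a\ge3$.

*Proof.* In Lemma 3, use the distribution $N(\mu+\rho,\sigma_a^2)$, whose divergence tends to $1/(2c_a^0)$ as $\rho\to0$. For the posterior $N(\bar Y,\sigma^2/s)$, Lemma 1 holds with $\sigma$ in place of $\hat\sigma$ and $u^2$ in place of $\log(1+u^2)$. Part 1 is then the normal tail estimate, and part 2 has the same proof. The form of $c_a$ is used nowhere else.

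Finally, $2y/(2+y)<\log(1+y)<y$ for $y>0$, which gives $0<c_a-c_a^0<\frac12$. The expansion $1/\log(1+y)=1/y+\frac12+O(y)$ gives the limit. ∎

The difference between Ryzhov's two sets of ratios thus has a direct frequentist meaning. It measures the samples lost by not knowing the variances, which amount asymptotically to less than $\frac12\log n$ per inferior alternative.

## 5 CONCLUSION

For normal alternatives near a two-way tie, EI's logarithmic counts are the exact asymptotic cost of the remaining alternatives among 1-reliable policies. They are also the allocation that every such policy with optimal deficiency uses in a close finish. This holds with known and with unknown variances, and it fixes the scale of the counts as well as their ratios.

The results are asymptotic, and the logarithmic tuning of our policy was chosen for the proofs. We do not claim that the EI algorithm itself is optimal, since our policy uses EI only for screening. Ties among three or more best alternatives are not covered, and the cost of the remaining alternatives in that case is left open.
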